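# A Short Convergence Proof for Semi-discrete Entropic Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** When one of two probability measures has finite support, optimal transport between them reduces to a finite-dimensional concave program, the semi-dual. Genevay, Cuturi, Peyré and Bach showed that the solutions of its entropic regularization are bounded, and that their limit points as the regularization vanishes solve the original program. We prove this theorem in a few lines, assuming only that the cost is integrable. Two elementary inequalities suffice: *(a)* a soft minimum is uniformly close to a minimum, which identifies the limit points; *(b)* $e^t\ge 1+t$, which bounds the solutions explicitly for all values of the regularization parameter. A separate argument shows that the whole family converges, even when the unregularized solution is not unique.

## 1 Introduction

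Entropic regularization [5] is a standard way of making optimal transport (OT) computable. In the semi-discrete setting, where an arbitrary measure is compared with a finitely supported one, Genevay, Cuturi, Peyré and Bach [7] use it to smooth the semi-dual objective before applying stochastic gradient ascent. Smoothing moves the maximizer. The convergence theorem of [7], stated and proved in Appendix A of that paper, guarantees that this bias disappears with the regularization parameter $\varepsilon$. That theorem is the subject of this note. The two other propositions of [7], on convex duality and on kernel iterates, are neither used nor reproved.

**Previous works.** The proof in [7] has three parts. Dominated convergence gives pointwise convergence of the objectives. A comparison with the unregularized $c$-transform of the second potential bounds the solutions. The mean value theorem and a gradient estimate then allow one to pass to the limit. The second part uses a modulus of continuity of the cost that is uniform in the source point. The hypotheses do not supply one, and none exists for the squared distance on $\mathbb R^d$. Delalande [6, Prop. A.1] treats the quadratic cost on a bounded domain, using a Lipschitz bound that depends on the radius of the domain. Finer asymptotics hold under regularity assumptions [2, 6].

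General marginals on Polish spaces are handled by Nutz and Wiesel [9] for continuous nonnegative integrable costs, and by Brannan and Gerolin [3, Thms. 1.5 and 1.6] for measurable integrable costs with an integrable separable lower bound. Both proofs extract limits of the two potentials in $L^1$, strongly in [9] and weakly in [3]. They then check that the limiting pair is feasible, and deduce its optimality from duality with the primal problem. Even when one marginal is discrete, this route requires compactness in a function space for the potential of the other.

These results concern subsequences, unless the limiting potential is unique. When both measures are finitely supported, Cominetti and San Martín [4] prove convergence of the whole family; see also [1] for a description of the limit.

**Contributions.** Section 3 proves the theorem of [7] under its stated hypotheses. The proof uses no transport plan, duality theorem, modulus of continuity or compactness in a function space, and it never sends $\varepsilon$ to $0$ under an integral.

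Its two ingredients are known, and we prove both. The first is the usual log-sum-exp estimate [8]; see [11] for approximation bounds in semi-discrete OT. It already appears inside the lemma of [7], where only pointwise convergence is drawn from it. The second is the Jensen-type upper bound on entropic potentials of [9, Lemma 2.1] and [3, Prop. 2.3]. The simplification comes from keeping the first estimate uniform in the potential, after which the second is all that is needed.

Section 4 goes beyond the theorem by removing the passage to subsequences and characterizing the limit. We have not found this statement in the literature for an arbitrary source measure.

**Notations.** Let $(\mathcal X,\mu)$ be a probability space and let $\nu=\sum_{j=1}^J\nu_j\delta_{y_j}$ be a probability measure with distinct atoms and positive weights. We write $c_j=c(\cdot,y_j)$ for the real-valued cost, and assume throughout that $c_j\in L^1(\mu)$ for every $j$. We set

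$$
m=\min_j\nu_j,\qquad L=\log\frac1m,\qquad D=\max_j\int\big(c_j-\min_k c_k\big)\,d\mu .
$$

A vector $v\in\mathbb R^J$ is *centered* if $\sum_j\nu_jv_j=0$. For real $z$, we write $z^\pm=\max(\pm z,0)$.

## 2 Semi-discrete Optimal Transport: the Semi-dual Formulation

**Regularized and Unregularized Problems.** As in [7], a potential is identified with the vector $v\in\mathbb R^J$ of its values on the atoms of $\nu$. Its $c$-transforms are

$$
v^{c,0}=\min_j\,(c_j-v_j),\qquad
v^{c,\varepsilon}=-\varepsilon\log\sum_j\nu_j\,e^{(v_j-c_j)/\varepsilon}\quad(\varepsilon>0).
$$

For $\varepsilon\ge0$, the semi-dual problem is

$$
\max_{v\in\mathbb R^J}\ G_\varepsilon(v),\qquad
G_\varepsilon(v)=\sum_j\nu_jv_j+\int v^{c,\varepsilon}\,d\mu .\tag{$\mathcal S_\varepsilon$}
$$

The objective in [7] is $H_\varepsilon=G_\varepsilon-\varepsilon$, which has the same maximizers.

A $\nu$-average of positive numbers lies between $m$ times the largest and the largest. Hence $v^{c,0}\le v^{c,\varepsilon}\le v^{c,0}+\varepsilon L$. In particular $v^{c,\varepsilon}$ is integrable, and

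$$
G_0\ \le\ G_\varepsilon\ \le\ G_0+\varepsilon L\qquad\text{on all of }\mathbb R^J.\tag{1}
$$

Each $G_\varepsilon$ is $2$-Lipschitz for $\|\cdot\|_\infty$, and is unchanged when the same constant is added to all coordinates. We also record that

$$
v\text{ centered and }\max_j v_j\le r\quad\Longrightarrow\quad r-\frac rm\le v_j\le r\ \text{ for all }j,\tag{2}
$$

because the nonnegative numbers $r-v_j$ have $\nu$-average $r$.

**Existence and Uniqueness.** The statement in [7] takes for granted that, for $\varepsilon>0$, problem $(\mathcal S_\varepsilon)$ has a solution that is unique up to a constant. We check this for completeness. If $v$ is centered and $G_\varepsilon(v)\ge G_\varepsilon(0)$, then (1) gives, for every $j$,

$$
\int\min_k c_k\,d\mu=G_0(0)\le G_0(v)+\varepsilon L\le\int c_j\,d\mu-v_j+\varepsilon L .
$$

Thus $v_j\le D+\varepsilon L$. By (2) such vectors form a compact set, so a maximizer exists. By the Cauchy–Schwarz inequality, $\big(\frac{v+w}2\big)^{c,\varepsilon}>\frac12(v^{c,\varepsilon}+w^{c,\varepsilon})$ everywhere unless $v-w$ is constant. Two maximizers therefore differ by a constant.

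## 3 Convergence of $(\mathcal S_\varepsilon)$ to $(\mathcal S_0)$

We normalize potentials at an arbitrary atom of $\nu$, labeled $y_1$. (The statement in [7] writes the base point as $x_0\in\mathcal X$, but its proof uses a target point, as it must.)

**Proposition 1** (Convergence theorem of [7], with an explicit bound). *For $\varepsilon>0$, let $v^\varepsilon$ be the solution of $(\mathcal S_\varepsilon)$ with $v^\varepsilon_1=0$. Then $\|v^\varepsilon\|_\infty\le D/m$ for all $\varepsilon>0$, and every limit point of $v^\varepsilon$ as $\varepsilon\to0$ solves $(\mathcal S_0)$.*

*Proof.* For any $w\in\mathbb R^J$, inequality (1) and the optimality of $v^\varepsilon$ give

$$
G_0(w)\le G_\varepsilon(w)\le G_\varepsilon(v^\varepsilon)\le G_0(v^\varepsilon)+\varepsilon L.\tag{3}
$$

Since $G_0$ is continuous, every limit point of $v^\varepsilon$ as $\varepsilon\to0$ maximizes $G_0$.

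For the bound, let $v$ be the centered translate of $v^\varepsilon$ and let $u=v^{c,\varepsilon}$. The partial derivatives of $v\mapsto v^{c,\varepsilon}(x)$ lie in $[-1,0]$, so we may differentiate under the integral. The condition $\partial_jG_\varepsilon(v)=0$ reads

$$
\int e^{(u+v_j-c_j)/\varepsilon}\,d\mu=1.\tag{4}
$$

Since $e^t\ge1+t$, it follows that $v_j\le\int(c_j-u)\,d\mu$. By (3) with $w=0$, we have $\int u\,d\mu=G_\varepsilon(v)\ge\int\min_kc_k\,d\mu$. Hence $v_j\le D$ for all $j$, and (2) yields $|v_j^\varepsilon|=|v_j-v_1|\le D/m$. $\square$

This completes the proof of the theorem. Inequality (3) also gives a rate: $v^\varepsilon$ is optimal for $(\mathcal S_0)$ up to $\varepsilon\log(1/m)$.

The first-order condition is needed only to keep the bound uniform as $\varepsilon\to\infty$. The existence argument already gives $\|v^\varepsilon\|_\infty\le(D+\varepsilon L)/m$, so on any bounded range of $\varepsilon$ the theorem follows from (1) and (2) without differentiation.

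## 4 Selection of the Limit

Problem $(\mathcal S_0)$ can have many normalized solutions, for instance when the support of $\mu$ is disconnected. We now show that the regularization always selects one of them. Nothing in this section is needed for Proposition 1.

**Balanced Potentials.** Let $S$ be a nonempty proper subset of $\{1,\dots,J\}$, with mass $\theta=\sum_{j\in S}\nu_j\in(0,1)$. For $v\in\mathbb R^J$, define a function on $\mathcal X$ by

$$
Z_{S,v}=\min_{j\in S}(c_j-v_j)-\min_{j\notin S}(c_j-v_j).
$$

Its $\theta$-quantiles under $\mu$ form an interval $[a,b]$, where

$$
a=\min\{s:\mu(Z_{S,v}\le s)\ge\theta\},\qquad b=\max\{s:\mu(Z_{S,v}<s)\le\theta\}.
$$

We call $v$ *balanced* if $a+b=0$ for every such $S$. This condition on cuts, and the uniqueness argument below, are modeled on the max-balancing of weighted graphs [10].

**Proposition 2.** *There is exactly one balanced vector $v^\star$ with $v_1^\star=0$. It solves $(\mathcal S_0)$, and $v^\varepsilon\to v^\star$ as $\varepsilon\to0$.*

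The main step is the following lemma.

**Lemma 3.** *Every limit point $v$ of $v^\varepsilon$ as $\varepsilon\to0$ is balanced.*

*Proof.* Let $\varepsilon\to0$ along a sequence on which $v^\varepsilon\to v$. Fix $S$, write $Z=Z_{S,v}$, and set

$$
P=\frac{\sum_{j\in S}\nu_j\,e^{(v_j^\varepsilon-c_j)/\varepsilon}}{\sum_{j}\nu_j\,e^{(v^\varepsilon_j-c_j)/\varepsilon}},\qquad
\delta=2\|v^\varepsilon-v\|_\infty+\varepsilon L .
$$

Then $\delta\to0$, and $\int P\,d\mu=\theta$ by (4). Comparing each sum with its largest exponential, as for (1), gives

$$
P\le e^{-(Z^+-\delta)/\varepsilon},\qquad 1-P\ge e^{-(Z^-+\delta)/\varepsilon}.\tag{5}
$$

Suppose that $a+b>0$. Since $a\le b$, we can choose $t$ with $a^-<t<b$. As $-t<a$, we have $\mu(Z\le-t)=\theta-\eta$ for some $\eta>0$ independent of $\varepsilon$. As $\mu(Z<b)\le\theta$, we also have $\mu(-t<Z<b)\le\eta$.

Integrate $P$ over the three sets $\{Z\le-t\}$, $\{-t<Z<b\}$ and $\{Z\ge b\}$. Using $P\le1$ on the first and (5) on the other two, we obtain

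$$
\theta\le(\theta-\eta)+\eta\big(1-e^{-(t+\delta)/\varepsilon}\big)+e^{-(b-\delta)/\varepsilon}.
$$

Thus $\eta\le e^{-(b-t-2\delta)/\varepsilon}\to0$, a contradiction. Hence $a+b\le0$.

Replacing $S$ by its complement turns $(Z,\theta,a,b)$ into $(-Z,1-\theta,-b,-a)$, which gives $a+b\ge0$. $\square$

*Proof of Proposition 2.* Suppose that $v$ and $w$ are balanced and that $w-v$ is not constant. Let $S$ be the set of indices at which $w-v$ is largest, and let

$$
\gamma=\max_j(w_j-v_j)-\max_{j\notin S}(w_j-v_j)>0 .
$$

Then $Z_{S,w}\le Z_{S,v}-\gamma$ everywhere. Both $a$ and $b$ therefore decrease by at least $\gamma$ from $v$ to $w$, so $a+b$ cannot vanish for both vectors. Hence there is at most one balanced vector with first coordinate $0$.

By Proposition 1 and Lemma 3, the bounded family $(v^\varepsilon)$ has exactly one limit point as $\varepsilon\to0$. It therefore converges, and its limit is balanced and solves $(\mathcal S_0)$. $\square$

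**Illustration.** On the real line, take $c(x,y)=(x-y)^2$ and $\nu=\frac12(\delta_0+\delta_1)$, with $y_1=0$ and $y_2=1$. Let $\mu$ have a finite second moment and give mass $\frac12$ to each of $(-\infty,-1]$ and $[2,\infty)$, with $-1$ and $2$ in its support. Up to a constant,

$$
G_0(0,v_2)=-\tfrac12\int|2x-1+v_2|\,d\mu(x),
$$

so every $v_2\in[-3,3]$ is optimal. For $S=\{1\}$ the quantile interval is $[v_2-3,\,v_2+3]$. Thus $v_2^\varepsilon\to0$, whatever the shape of $\mu$ on the two half-lines.

## Conclusion

The convergence theorem for the semi-discrete semi-dual follows from a uniform comparison of the objectives and a one-sided bound on centered maximizers. No topology on the source space is involved, and the cost only has to be integrable. Under the same hypothesis, the regularized potentials converge to the unique normalized balanced solution. Both arguments use $\min_j\nu_j>0$, so they do not replace [3, 9] when neither measure has finite support.
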